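# Weak convergence and divergence of projection methods for paramonotone split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's projection method for the split equilibrium problem was analysed for bifunctions that are paramonotone and weakly upper semicontinuous in the first variable. We show that the second assumption cannot be dropped, even for monotone data. For every nonzero coupling operator $A$ on an infinite-dimensional Hilbert space and every admissible choice of parameters, the method fails to converge weakly on a uniquely solvable problem given by a Lipschitz, strictly monotone operator, a cone and a half-space.

We also obtain exact criteria for weak convergence on all solvable monotone and paramonotone problems with bounded subgradients, in two settings. If the only constraint is $Ax=0$, the criterion is that $A$ has closed range or finite-dimensional kernel. For two unconstrained problems in infinite dimension with $A=I$, monotone relaxation parameters and inactive normalization, it is the convergence of an explicit series. Finally, in infinite dimension, an order of composition gives weak convergence for all finite families of strictly nonexpansive maps with a common fixed point exactly when it is eventually periodic.

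## 1. Introduction

Split problems ask for a solution of one problem whose image under a linear operator solves a second problem. They began with convex feasibility [10] and were later formulated for variational inequalities and inclusions [11, 17]. We consider the equilibrium version. For a bifunction $f:C\times C\to\mathbb R$, put
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$

**Problem (SEP).** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces. Let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $f,F$ be bifunctions on $C,Q$. Find a point of*
$$\Omega=\{x\in EP(f,C): Ax\in EP(F,Q)\}.$$

Building on Santos and Scheimberg [19], Hieu [14] proposed a method that needs only subgradients and the projections onto $C$ and $Q$. His convergence theorem assumes pseudomonotonicity, a paramonotonicity condition, and weak upper semicontinuity of $f(\cdot,y)$ and $F(\cdot,v)$. He shows with a planar rotation that paramonotonicity cannot be omitted.

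In finite dimension, where the results of [5, 19] are set, weak upper semicontinuity follows from continuity. In infinite dimension it excludes some Lipschitz, strictly monotone variational inequalities. The classical theory of monotone flows and their discretizations uses a related hypothesis, Bruck's demipositivity [8, 18], or replaces the iterates by their averages [4, 18]. The known examples for alternating projections between two sets [3, 15] lose strong convergence but keep weak convergence.

***The question of this paper is the following.*** *For monotone data, is paramonotonicity enough for weak convergence of the projection method? If not, what else is needed?*

Theorem 4.5 answers the first part negatively for every coupling operator on an infinite-dimensional space and every admissible parameter sequence. Thus no admissible step-size rule repairs the method.

Theorem 3.3 gives sufficient conditions. It is enough that $C\cap A^{-1}Q$ be boundedly compact. It is also enough that the constraints be linearly regular and the two step sizes be synchronized. Theorems 4.6 and 4.7 show that these conditions are exact in the two settings described in the abstract. Theorem 6.1 is the corresponding result for the order in which several maps are applied.

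The counterexamples use a monotone junction that sends a wave from any of infinitely many incoming channels into one outgoing channel, almost without loss. Gates return the wave to a fresh incoming channel. As the subgradient steps shrink relative to the feasibility steps, the algorithm itself closes the gates already used. Closing a path by frequent projection is the quantum Zeno effect [16]. The slow transfer between channels is in the spirit of Berg's exchange technique [6].

Section 2 collects preliminary facts. Sections 3 and 4 treat convergence and divergence. Section 5 comments on the assumptions and gives a remedy, and Section 6 deals with common fixed point problems.

## 2. Preliminaries

We write $P_C$ for the metric projection, $d(x,C)$ for the distance, and $\rightharpoonup$ for weak convergence. The variational characterization of $P_C$ gives, for all $x$ and $q$,
$$\|P_Cx-q\|^2\le\|x-q\|^2-d(x,C)^2+2d(x,C)\,d(q,C).\tag{1}$$

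An operator $B$ is *strictly monotone* if $\langle Bx-By,x-y\rangle>0$ for $x\ne y$. The $\epsilon$-diagonal subdifferential of $f$ is
$$\partial_\epsilon f(x,\cdot)(x)=\{g: f(x,y)+\epsilon\ge\langle g,y-x\rangle\ \ \forall y\in C\}.$$
We use the following conditions on a bifunction.

**B1.** $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

**B2.** $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is upper semicontinuous on segments.

**Lemma 2.1.** *Let $\Phi$ satisfy B1–B2 on a nonempty closed convex set $K$. Put $Mx=\partial_0\Phi(x,\cdot)(x)$ on $K$ and $Mx=\emptyset$ elsewhere. Then $M$ is maximal monotone, with zero set $EP(\Phi,K)$.*

*If $\operatorname{dom}M=K$, then $-M$ generates a semigroup of nonexpansive maps $S(t):K\to K$ that fix the zeros of $M$. For $p\in K$ and $v\in Mp$, the curve $q(t)=S(t)p$ is $\|v\|$-Lipschitz. Its right derivative exists and belongs to $-Mq(t)$ for every $t\ge0$.*

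The first part follows from [12, Lemma 2.12] and Minty's theorem. The second is [7, Théorème 3.1].

Bruck [9] gave conditions under which the weak cluster set of a nonexpansive orbit is invariant. For the sufficiency statements we need the following related tool. The exchange of limits in its proof is that of Grothendieck's criterion [13].

**Lemma 2.2.** *Let $T$ be a nonexpansive self-map of a closed convex subset of a Hilbert space, with $Tx^*=x^*$. Every weak cluster point $p$ of an orbit $x_n=T^nx_0$ satisfies $\|Tp-x^*\|=\|p-x^*\|$.*

*Proof.* Assume $x^*=0$. Choose $n_k\to\infty$ with $x_{n_k+j}\rightharpoonup p_j$ for all $j\in\mathbb Z$, where $p_0=p$.

Both $\|x_n\|$ and $\|x_{n+h}-x_n\|$ are nonincreasing in $n$. Hence $\lim_n\langle x_{n+i},x_{n+j}\rangle$ exists and is a positive semidefinite kernel depending only on $i-j$. Write it as $\langle U^i\xi,U^j\xi\rangle$, where $U$ is an orthogonal operator on a Hilbert space spanned by the vectors $U^j\xi$. By weak lower semicontinuity of the norm, $U^j\xi\mapsto p_j$ extends to a linear contraction $P$. Put
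$$a(m,n)=\langle x_m,p_{m-n}\rangle=\langle U^{-m}P^*x_m,\,U^{-n}\xi\rangle.$$

Apply nonexpansiveness to $x_m$ and $x_{n_k+m-n}$, and let $k\to\infty$. This shows that $\|x_m\|^2-2a(m,n)$ is nonincreasing in $m$. Therefore
$$\begin{aligned}
\|x_m\|^2-2a(m,n)&\ge\|x_n\|^2-2\langle x_n,p_0\rangle&&(m\le n),\\
\|x_m\|^2-2a(m,n)&\le\|x_{n+1}\|^2-2\langle x_{n+1},p_1\rangle&&(m>n).
\end{aligned}$$

Take subsequences of $m$ and of $n=n_k$ along which $U^{-m}P^*x_m$ and $U^{-n}\xi$ converge weakly. The two iterated limits of $a(m,n)$ then have a common value $\bar a$, and the inequalities give $\|p_1\|^2\le\bar a\le\|p_0\|^2$.

Passing to the limit in $\|x_{n_k+1}-Tp\|^2\le\|x_{n_k}-p\|^2$ gives
$$\|Tp-p_1\|^2\le\|p_1\|^2-\|p_0\|^2.$$
Thus $Tp=p_1$ and $\|p_1\|=\|p_0\|$. ∎

## 3. Algorithm and convergence

Throughout the paper the parameters satisfy the conditions of [14].

**C1.** $\rho_n\ge\rho>0$, $\ \beta_n>0$, $\ \epsilon_n\ge0$.

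**C2.** $\sum\beta_n/\rho_n=\infty$, $\ \sum\beta_n\epsilon_n/\rho_n<\infty$, $\ \sum\beta_n^2<\infty$.

**C3.** $0<a\le\mu_n\le\|A\|^{-2}$.

---

**Algorithm 1** (Hieu [14]). Start from $x_0\in C$ and repeat the following steps.

**Step 1.** Put $u_n=P_Q(Ax_n)$, take $w_n\in\partial_{\epsilon_n}F(u_n,\cdot)(u_n)$, and set
$$\gamma_n=\frac{\beta_n}{\max\{\rho_n,\|w_n\|\}},\qquad y_n=P_Q(u_n-\gamma_nw_n).$$

**Step 2.** Set $z_n=P_C\big(x_n+\mu_nA^*(y_n-Ax_n)\big)$.

**Step 3.** Take $g_n\in\partial_{\epsilon_n}f(z_n,\cdot)(z_n)$ and set
$$\alpha_n=\frac{\beta_n}{\max\{\rho_n,\|g_n\|\}},\qquad x_{n+1}=P_C(z_n-\alpha_ng_n).$$

---

We add two conditions to B1–B2.

**B3.** There is a selection $\bar g(x)\in\partial_0f(x,\cdot)(x)$ that is bounded on bounded subsets of $C$. The subgradients chosen by the algorithm are also bounded whenever the points at which they are taken are bounded.

**B4** (paramonotonicity). If $x\in EP(f,C)$, $y\in C$ and $f(y,x)=0$, then $y\in EP(f,C)$.

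A problem is *admissible* if $f$ and $F$ satisfy B1–B4 and $\Omega\neq\emptyset$. The selection for $F$ is denoted by $\bar w$. By Lemma 2.1, $\Omega$ is closed and convex.

If $B$ is Lipschitz and strictly monotone, then $f_B(x,y)=\langle Bx,y-x\rangle$ satisfies B1–B4. For this bifunction we always use the subgradient $Bx$. The zero bifunction also satisfies B1–B4, and for it we use the subgradient $0$.

Put $K=C\cap A^{-1}Q$ and
$$r_n=d(Ax_n,Q),\qquad\delta_n=\alpha_n\|g_n\|+\gamma_n\|w_n\|\le2\beta_n,\qquad\Delta(q)=d(q,C)+d(Aq,Q).$$
The letter $c$ denotes positive constants that may change from line to line. We first extend the basic estimate of [14] to test points that need not be feasible.

**Lemma 3.1.** *There is $c$, depending only on $a$ and $\|A\|$, such that*
$$\|z_n-x_n\|+\|x_{n+1}-x_n\|\le c(r_n+\delta_n)$$
*and, for every $q\in H_1$,*
$$\begin{aligned}
\|x_{n+1}-q\|^2\le{}&\|x_n-q\|^2-\tfrac a2r_n^2+2\alpha_n\langle g_n,q-z_n\rangle\\
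&+2\mu_n\gamma_n\langle w_n,Aq-u_n\rangle+c\big(\delta_n^2+\Delta(q)^2\big).
\end{aligned}\tag{2}$$

*Proof.* The first assertion follows from $\|y_n-Ax_n\|\le r_n+\delta_n$ and C3. Write $\Delta=\Delta(q)$. Applying (1) to the four projections, with $\mu_n\|A\|^2\le1$ in the third, gives
$$\begin{aligned}
\|u_n-Aq\|^2&\le\|Ax_n-Aq\|^2-r_n^2+2r_n\Delta,\\
\|y_n-Aq\|^2&\le\|u_n-Aq\|^2+2\gamma_n\langle w_n,Aq-u_n\rangle+\delta_n^2+2\delta_n\Delta,\\
\|z_n-q\|^2&\le\|x_n-q\|^2+\mu_n\big(\|y_n-Aq\|^2-\|Ax_n-Aq\|^2\big)+c(r_n+\delta_n)\Delta,\\
\|x_{n+1}-q\|^2&\le\|z_n-q\|^2+2\alpha_n\langle g_n,q-z_n\rangle+\delta_n^2+2\delta_n\Delta.
\end{aligned}$$
Combine these inequalities and apply Young's inequality to $r_n\Delta$ and $\delta_n\Delta$. ∎

**Lemma 3.2.** *For an admissible problem and $x^*\in\Omega$, the following hold.*

(i) *$\|x_n-x^*\|$ converges and $\sum r_n^2<\infty$. The numbers*
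$$\alpha_n\big(\langle g_n,z_n-x^*\rangle+\epsilon_n\big),\qquad\mu_n\gamma_n\big(\langle w_n,u_n-Ax^*\rangle+\epsilon_n\big)$$
*are nonnegative and summable.*

(ii) *The sequences $x_n,z_n,u_n,g_n,w_n$ are bounded. Both $\alpha_n$ and $\gamma_n$ lie between $c^{-1}\beta_n/\rho_n$ and $\beta_n/\rho_n$.*

(iii) *$P_\Omega x_n$ converges strongly to a point $x^\dagger$. Every weak cluster point $p$ of $\{x_n\}$ lies in $K$ and satisfies $P_\Omega p=x^\dagger$.*

*Proof.* By B1, $\langle g_n,x^*-z_n\rangle\le f(z_n,x^*)+\epsilon_n\le\epsilon_n$, and similarly for $F$. Summing (2) with $q=x^*$ proves (i). Then B3 gives (ii).

In particular $\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2+\varepsilon_n'$, with summable $\varepsilon_n'$ independent of $x^*$. Hence $d(x_n,\Omega)$ converges. By (1), for $m>n$,
$$\|P_\Omega x_m-P_\Omega x_n\|^2\le d(x_n,\Omega)^2-d(x_m,\Omega)^2+\sum_{i\ge n}\varepsilon_i',$$
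so $P_\Omega x_n$ converges. The rest of (iii) follows from $r_n\to0$ and from passing to the limit in the variational characterization of $P_\Omega x_n$. ∎

We now introduce two conditions. The first is a form of bounded linear regularity [2].

**(R)** On each bounded subset of $C$ there is $L$ such that $d(x,K)\le L\,d(Ax,Q)$.

**(S)** $\sum|\mu_n\gamma_n-\mu\alpha_n|\,\|w_n\|<\infty$ for some $\mu>0$.

**Theorem 3.3.** *Let the problem be admissible. Suppose that either*

(a) *closed bounded subsets of $K$ are compact, or*

(b) *conditions (R) and (S) hold.*

*Then $x_n\rightharpoonup x^\dagger=\lim P_\Omega x_n$.*

*Proof.* (a) The set of weak cluster points is a closed bounded subset of $K$, so it has a point $p$ farthest from $x^\dagger$. It suffices to prove $p=x^\dagger$.

Let $x_{n_k}\rightharpoonup p$. Fix $\tau>0$ and choose $m_k$ with $\sum_{n_k\le n<m_k}\beta_n/\rho_n\to\tau$. Suppose that $n_k\le n_k'\le m_k$ and $x_{n_k'}\rightharpoonup p'$ along a subsequence. Since $\|x_n-x^\dagger\|$ converges and $p$ is farthest,
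$$\lim_k\big(\|x_{n_k'}-p\|^2-\|x_{n_k}-p\|^2\big)=2\langle p-p',p-x^\dagger\rangle\ge\|p-p'\|^2.\tag{3}$$
By (2), the left side is at most $c\tau$. Hence $\|p-p'\|\le c\sqrt\tau$ for all such $p'$.

Put $\bar p=(p+x^\dagger)/2$ and
$$\begin{aligned}
\theta_1&=\langle\bar g(\bar p),\bar p-x^\dagger\rangle\ge-f(\bar p,x^\dagger)\ge0,\\
\theta_2&=\langle\bar w(A\bar p),A\bar p-Ax^\dagger\rangle\ge-F(A\bar p,Ax^\dagger)\ge0.
\end{aligned}$$
We have $p-z_n=2(\bar p-z_n)+(z_n-x^\dagger)$. By B1, uniformly for $n_k\le n\le m_k$,
$$\langle g_n,\bar p-z_n\rangle\le\langle\bar g(\bar p),\bar p-z_n\rangle+\epsilon_n\le-\theta_1+c\sqrt\tau+\epsilon_n+o(1).$$
The same estimate holds for $F$ with $\theta_2$.

Sum (2), with $q=p$, over $n_k\le n<m_k$. Lemma 3.2(i)–(ii) and (3) yield
$$0\le-c^{-1}\tau(\theta_1+\theta_2)+c\tau^{3/2}.$$
Letting $\tau\to0$ gives $\theta_1=\theta_2=0$, so $\bar p\in\Omega$ by B4. Since $P_\Omega p=x^\dagger$, this forces $p=x^\dagger$.

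(b) Apply Lemma 2.1 to $\Phi(x,y)=f(x,y)+\mu F(Ax,Ay)$ on $K$. We have $\operatorname{dom}M=K$, because
$$\bar v(x)=\bar g(x)+\mu A^*\bar w(Ax)\in Mx.$$
Fix $x^*\in\Omega$. It is a zero of $M$.

We first show that any weak cluster point $p$ of a trajectory $q(t)$, as $t\to\infty$, belongs to $\Omega$. Since $q$ is Lipschitz, $p$ is a weak cluster point of $S(1)^nq(s)$ for some $s\in[0,1]$. By Lemma 2.2, $\|S(t)p-x^*\|$ is constant on $[0,1]$. Differentiating at $0$ gives $v\in Mp$ with $\langle v,x^*-p\rangle=0$. Hence $\Phi(p,x^*)\ge0$. Both terms of $\Phi(p,x^*)$ are nonpositive, so both vanish, and B4 gives $p\in\Omega$.

We now compare the iterates with trajectories, as in the theory of almost-orbits [18, Section 8]. Put
$$t_n=\sum_{i<n}\alpha_i,\qquad v_n=g_n+\mu A^*w_n,\qquad p_n=P_Kx_n,\qquad\eta_n=\epsilon_n+r_n+\beta_n.$$
Then $t_n\to\infty$ and $\sum\alpha_n\eta_n<\infty$. By (R), $\|x_n-p_n\|\le cr_n$. Let $K_0$ be the intersection of $K$ with a closed ball about $x^*$ that contains all $p_n$. By (2) and (S),
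$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+2\alpha_n\langle v_n,q-x_n\rangle+\varepsilon_n''\qquad(q\in K_0),\tag{4}$$
where $\varepsilon_n''$ is summable and independent of $q$.

Condition B1 gives $\langle v_n-\bar v(q),p_n-q\rangle\ge-c\eta_n$ on $K_0$. Use this at $(q+p_n)/2$, together with the monotonicity of $M$. We obtain
$$\langle v_n-v,p_n-q\rangle\ge-c\eta_n\qquad(q\in K_0,\ v\in Mq).\tag{5}$$

Fix $m$ and let $q(t)=S(t-t_m)p_m$. This curve stays in $K_0$, and its speed is bounded independently of $m$. By (5), almost everywhere,
$$\tfrac{d}{dt}\|x_n-q(t)\|^2\le2\langle v_n,x_n-q(t)\rangle+c\eta_n.$$
Integrate over $[t_n,t_{n+1}]$ and add (4) with $q=q(t_{n+1})$. For $n\ge m$,
$$\|x_{n+1}-q(t_{n+1})\|^2\le\|x_n-q(t_n)\|^2+c\alpha_n(\alpha_n+\eta_n)+\varepsilon_n''.$$
Thus $\sup_{n\ge m}\|x_n-S(t_n-t_m)p_m\|\to0$ as $m\to\infty$. Every weak cluster point of $\{x_n\}$ is therefore at distance zero from $\Omega$. By Lemma 3.2(iii), it equals $x^\dagger$. ∎

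## 4. Algorithm and divergence

We construct a wave, then a junction, and then the gates. Until Lemma 4.4, the constants $c$ are absolute.

On $\ell^2(\mathbb Z)$, with basis $e_j$, consider the skew operator
$$(\Lambda X)_j=\tfrac12(X_{j-1}-X_{j+1}),$$
and put $U(t)=e^{t\Lambda}$. Let $P_+$ and $P_-$ be the projections onto the coordinates $j\ge1$ and $j\le0$.

**Lemma 4.1.** *There is an orbit $X(t)=U(t)X(0)$ of unit vectors with the following properties.*

(i) *$0<X_0(t)\le c/(1+t^2)$ and $\frac12X_0\le X_1\le\frac32X_0$. For each $j$ there is $c_j\ge1$ with $|X_j|\le c_jX_0$.*

(ii) *$\|P_-X(t)\|+\|P_+X(-t)\|\le c(1+t)^{-3/2}$ for $t\ge0$.*

(iii) *For each bounded interval $I$ there is a self-adjoint contraction $W_I$ such that*
$$\int_{\mathbb R}\|W_IX(t)-\mathbf 1_I(t)X(t)\|\,dt\le c,$$
*with $c$ independent of $I$.*

*Proof.* Convolve $(1+t^2)^{-1}$ with a nonzero, nonnegative Schwartz function whose Fourier transform is supported in $[-1,1]$. Call the result $\phi_1$, and put $\phi(t)=\phi_1(\varepsilon t)$ with $0<\varepsilon\le\frac12$. Then
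$$\phi>0,\qquad|\phi'|\le\varepsilon\phi,\qquad\phi(t-s)\le2(1+s^2)\phi(t).\tag{6}$$
Indeed, these inequalities hold for $(1+t^2)^{-1}$ with $\varepsilon=1$ and survive the convolution. Also $\phi(t)=O(t^{-2})$.

Let $\chi$ be a smooth even function, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Let $k_j$ be the real Schwartz function with Fourier transform $\chi(\omega)e^{-ij\arcsin\omega}$, and put $X_j=k_j*\phi$. Then $X_0=\phi$ and $\dot X_j=\frac12(X_{j-1}-X_{j+1})$.

By (6) and $\int k_1=1$, we have $|X_j|\le c_j\phi$ and $|X_1-\phi|\le c\varepsilon\phi$. Fixing a small $\varepsilon$ gives (i).

Substitute $\omega=\sin\vartheta$ in the Fourier integral for $X_j(t)$ and apply Parseval's identity in $j$. This gives
$$\langle X(t),X(s)\rangle=\frac1{2\pi}\int|\hat\phi(\omega)|^2\sqrt{1-\omega^2}\,e^{i\omega(t-s)}\,d\omega.\tag{7}$$
So $X$ is a continuous curve in $\ell^2(\mathbb Z)$, and hence an orbit of $U$. We multiply $\phi$ by a constant to make $\|X\|=1$.

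We have $\frac d{dt}\|P_+X\|^2=X_0X_1$. By Plancherel's theorem, $\int X_0X_1\,dt$ equals (7) at $t=s$, which is $1$. Consequently
$$\|P_+X(t)\|^2=\int_{-\infty}^tX_0X_1,\qquad\|P_-X(t)\|^2=\int_t^\infty X_0X_1,$$
and (ii) follows from (i).

Define $\psi$ by $\hat\psi=(1-\omega^2)^{1/4}\chi\hat\phi$. By (6), $|\psi|\le c\phi$. By (7), the assignment $X(t)\mapsto\psi(\cdot-t)$ extends to a partial isometry $J:\ell^2(\mathbb Z)\to L^2(\mathbb R)$. Put $W_I=J^*\mathbf 1_IJ$. Then
$$\|W_IX(t)-\mathbf 1_I(t)X(t)\|\le\|(\mathbf 1_I-\mathbf 1_I(t))\psi(\cdot-t)\|_{L^2}\le c\big(1+d(t,\partial I)\big)^{-3/2}.$$
This proves (iii). ∎

Let $Y$ be the range of $P_+$, and let $Z_1,Z_2,\dots$ be copies of the range of $P_-$. Put
$$E=Y\oplus Z_1\oplus Z_2\oplus\cdots.$$
We write $e_0^k$ for the copy of $e_0$ in $Z_k$, and $X^k(t)$ for the copy of $X(t)$ in $Z_k\oplus Y$. Let $\Lambda_0$ be the direct sum of the compressions of $\Lambda$ to $Y$ and to the $Z_k$. It is skew.

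**Lemma 4.2.** *There is a Lipschitz monotone operator $N:E\to E$ with $N0=0$ such that:*

(i) *$\langle Nx-Nx',x-x'\rangle>0$ whenever $0\ne x-x'\in Y$;*

(ii) *$\|\dot X^k(t)+NX^k(t)\|\le c\,2^{-k}X_0(t)$;*

(iii) *if $x=vP_+X(s)+v'P_{Z_k}X^k(s')$ with $|v|,|v'|\le1$, then*
$$\|Nx+\Lambda_0x\|\le c\big(X_0(s)+X_0(s')\big).$$

*Proof.* For $s\in\mathbb R$ and $h\ge0$, put
$$\Psi(s,h)=\tfrac18(s-4h)_+^2+2(h/4-s)_+^2,\qquad(\Gamma_1,\Gamma_2)=(-h,s)+\nabla\Psi(s,h).$$
The number $\Gamma_2$ is the projection of $s$ onto $[h/4,4h]$. On $\mathbb R\times\ell^2$ define
$$\Gamma(s,\zeta)=\big(\Gamma_1(s,h),\ \Gamma_2(s,h)\,\zeta/h\big),\qquad h=\|\zeta\|,$$
with second component $0$ when $\zeta=0$. Since $0\le\Gamma_2\le4h$, the map $\Gamma$ is Lipschitz.

Using $\Gamma_2\ge0$ and $\langle\zeta/h,\zeta-\zeta'\rangle\ge h-h'$, we obtain
$$\begin{aligned}
&\langle\Gamma(s,\zeta)-\Gamma(s',\zeta'),(s-s',\zeta-\zeta')\rangle\\
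&\qquad\ge\langle\nabla\Psi(s,h)-\nabla\Psi(s',h'),(s-s',h-h')\rangle\ge0.
\end{aligned}\tag{8}$$
The last inequality is strict if $h=h'$, $s\ne s'$ and $4h<\max\{|s|,|s'|\}$.

For $i,j\ge1$, put
$$l_j^\pm=e_1\pm\frac{e_j}{4c_j}\in Y,\qquad O_{ij}^\pm x=\Big(\langle x,l_j^\pm\rangle,\ \big(\langle x,e_0^k\rangle\big)_{k\ge i}\Big),$$
and define
$$N=-\Lambda_0+\frac12\sum_{i,j\ge1}\sum_\pm2^{-i-j-1}\,(O_{ij}^\pm)^*\,\Gamma\,O_{ij}^\pm.$$
This operator is Lipschitz and monotone, and $N0=0$.

If $0\ne x-x'\in Y$, some $l_j^\pm$ separates $x$ and $x'$. The second components of $O_{ij}^\pm x$ and $O_{ij}^\pm x'$ coincide and tend to $0$ as $i\to\infty$. The strict form of (8) gives (i).

By Lemma 4.1(i), $\langle X^k,l_j^\pm\rangle\in[X_0/4,2X_0]$. Hence, for $i\le k$,
$$(O_{ij}^\pm)^*\Gamma O_{ij}^\pm X^k=-X_0\,l_j^\pm+\langle X^k,l_j^\pm\rangle\,e_0^k.$$
The mean of this expression over the two signs is $-X_0e_1+X_1e_0^k$. The terms with $i>k$ have norm at most $cX_0$ and total weight $2^{-k}$. Since
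$$\dot X^k=\Lambda_0X^k+\tfrac12(X_0e_1-X_1e_0^k),$$
we obtain (ii). For $x$ as in (iii), $\|O_{ij}^\pm x\|\le2X_0(s)+X_0(s')$, which proves (iii). ∎

We now add the gates. Fix $k_0\ge1$ and a measurable function $m:[0,\infty)\to[0,1]$ with infinite integral. Put $T_{k_0}=0$. Given $T_k$, make the following choices in order.

1. Choose $I_k=[s_k,s_k']$, to the right of the earlier intervals, with $s_k\ge2^k$ and $\int_{I_k}m(T_k+s)\,ds=2^k\pi/\sqrt2$.
2. Choose a projection $\Pi_k$ onto finitely many coordinates with $\int_{I_k}\|X-\Pi_kX\|\le2^{-k}$. Let the *gate* $G_k$ be a copy of its range.
3. Choose any $L_k\ge s_k'+2^k$, and put $T_{k+1}=T_k+L_k$.

Let $H$ be a Hilbert space containing $E$ and all $G_k$ as mutually orthogonal subspaces. Define contractions from $\ell^2(\mathbb Z)$ into $Y$, $G_k$ and $Z_{k+1}$, respectively, by
$$V_0=P_+,\qquad V_1=\Pi_k,\qquad V_2=P_-U(-L_k).$$
Their dependence on $k$ is suppressed. With $W=W_{I_k}$, put
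$$R_k=2^{-k}\big(V_1WV_0^*-V_0WV_1^*+V_2WV_1^*-V_1WV_2^*\big),\qquad R=\sum_{k\ge k_0}R_k.$$
The operator $R$ is skew, and $\|R\|\le4$.

Let $D$ act as $0$ on $Y$, as $2^{-k}/T_{k+1}$ on $Z_k\oplus G_k$ for $k\ge k_0$, and as the identity on the remaining orthogonal complement. Let $\Lambda_G$ act as $V_1\Lambda V_1^*$ on each $G_k$ and as zero on their orthogonal complement. Set
$$B_0=NP_E-\Lambda_G+D.$$
Then $B_00=0$, and $B_0$ has an absolute Lipschitz constant. It is strictly monotone: use Lemma 4.2(i) when $x-x'\in Y$, and use $D$ otherwise. Adding a multiple of $R$ preserves strict monotonicity.

**Lemma 4.3.** *There is a $c$-Lipschitz curve $q:[0,\infty)\to H$, with $\|q\|\le c$, such that*
$$\dot q+(B_0-mR)q=\xi+b\quad\text{almost everywhere}$$
*and the following hold.*

(i) *$\int_0^\infty\|\xi\|\le c\,2^{-k_0}$.*

(ii) *$q(t)\in E\oplus G_k$ for $t\in T_k+I_k$, and $q(t)\in E$ at all other times.*

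(iii) *On $[T_k,T_{k+1})$ we have $b=\sum_{k_0\le l<k}b_l$, where*
$$b_l(t)\in G_l,\qquad\|b_l(t)\|\le2^{1-l},\qquad\int_{T_k}^{T_{k+1}}\|b_l\|\le c(1+|I_l|)\sup_{t\ge T_k}m(t).$$

(iv) *$\langle q(T_k),e_1\rangle=X_1(0)>0$, while $\langle q(T_k+s_k),e_1\rangle\to0$.*

*Proof.* On $[T_k,T_{k+1})$ use the local time $s=t-T_k$. On $I_k$, let $\theta$ increase from $0$ to $\pi/2$ with $\dot\theta=2^{-k}m/\sqrt2$, and put
$$(v_0,v_1,v_2)=(\cos^2\theta,\ \sqrt2\sin\theta\cos\theta,\ \sin^2\theta).$$
This is a unit vector, and
$$(\dot v_0,\dot v_1,\dot v_2)=2^{-k}m\,(-v_1,\ v_0-v_2,\ v_1).\tag{9}$$
Define provisionally
$$q(t)=\begin{cases}X^k(s),&0\le s<s_k,\\[2pt] \sum_{i=0}^2v_i(s)V_iX(s),&s\in I_k,\\[2pt] X^{k+1}(s-L_k),&s_k'<s<L_k.\end{cases}$$
Put $b_l=-mR_lq$ for $l<k$. Since $q\perp G_l$ and $\|q\|\le1$, we have $b_l\in G_l$ and $\|b_l\|\le2^{1-l}$. We show that the rest of the residual has integral at most $c2^{-k}$ over the cycle.

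*The free motion.* The term $Dq$ contributes at most $c2^{-k}$. On the first and third pieces, so does $\dot q+Nq$, by Lemma 4.2(ii). On $I_k$, Lemma 4.2(iii) gives
$$\Big\|\sum_iv_iV_i\dot X+(B_0-D)q\Big\|\le c\big(X_0(s)+X_0(s-L_k)+\|X(s)-\Pi_kX(s)\|\big).$$
By choices 1–3, its integral over $I_k$ is at most $c2^{-k}$.

*The transfer.* For $i=0,1,2$, the norms $\|X(s)-V_i^*V_iX(s)\|$ are respectively
$$\|P_-X(s)\|,\qquad\|X(s)-\Pi_kX(s)\|,\qquad\|P_+X(s-L_k)\|.$$
Their integrals over $I_k$ are bounded by $c$. Hence (9) and Lemma 4.1(iii) give
$$\int_{I_k}\Big\|\sum_i\dot v_iV_iX-mR_kq\Big\|\le c\,2^{-k}.$$

*The other couplings.* For $s\le s_k'$, the $Y$-component of $q$ is $P_+X(s)$ times a factor in $[0,1]$. Moreover,
$$\|W_{I_l}P_+X(s)\|\le\mathbf 1_{I_l}(s)+\|W_{I_l}X(s)-\mathbf 1_{I_l}(s)X(s)\|+\|P_-X(s)\|.$$
For $s>s_k'$, the $Y$-component is $P_+X(s-L_k)$, whose norm has integral at most $c$. So the $Y$-component contributes at most $c2^{-l}$ to $\int\|R_lq\|$ when $l>k$, and also when $l=k$ and the integral is taken outside $I_k$. When $l<k$, it contributes at most $c(1+|I_l|)$.

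The $Z_k$-component affects only $R_{k-1}$, and its norm has integral at most $c$. This completes the proof of (iii). On the third piece, the $Z_{k+1}$-component is $V_2X(s)$. It affects only $R_k$, by at most
$$2^{-k}\big(\|W_{I_k}X(s)\|+\|P_+X(s-L_k)\|\big),$$
which has integral at most $c2^{-k}$ there.

Finally, by Lemma 4.1(ii), the two jumps of $q$ in the cycle have size at most $c2^{-k}$. They lie in $E$. Cancel each jump by a correction in $E$ that decreases linearly to zero over the next unit of time. Keeping $b$ unchanged, this adds at most $c2^{-k}$ to $\int\|\xi\|$. Summation over $k$ proves (i). Properties (ii) and (iv) follow from the definition of $q$. ∎

In the next lemma $H=H_1$ and $m\equiv1$. For $\lambda>0$, put
$$\tau_n=\lambda\beta_n/\rho_n,\qquad t_n=\sum_{i<n}\tau_i.$$
Consider the following conditions, with positive numbers $\kappa_k$ and $d_k$.

**G1.** $E\subset K$, and $\Delta(q)\le\kappa_k\|q\|$ for $q\in E\oplus G_k$.

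**G2.** $d_k\|P_{G_k}x\|\le d(Ax,Q)$ for $x\in C$.

**G3.** $\kappa_k^2\cdot\#\{n:t_n\in T_k+I_k\}\le2^{-k}$.

**G4.** $\sum_{n:\,t_{n+1}\ge T_{k+1}}\tau_n^2\le2^{-k}d_k^2$.

Conditions G1 and G3 keep the gate $G_k$ open while the wave crosses it. Conditions G2 and G4 close it from time $T_{k+1}$ onward.

**Lemma 4.4.** *Given $A$ and the parameters, there are $k_0$ and $\lambda$ with the following property. If $C$, $Q$ and the construction satisfy G1–G4, then Algorithm 1 with*
$$f=f_{\lambda B},\qquad B=B_0-R,\qquad F=0,\qquad x_0=q(0)$$
*does not converge weakly. This problem is admissible, and $\Omega=\{0\}$.*

*Proof.* The last assertion follows from strict monotonicity, $B0=0$ and $0\in K$. In this proof $c$ depends only on $a$ and $\|A\|$.

Put $q_n=q(t_n)$ and $\nu_n=\|x_n-q_n\|^2$, and suppose that $\nu_n\le1$. Then $\|z_n\|\le c$. If $\lambda$ is small, it follows that $\|g_n\|\le\rho$. Hence $\alpha_ng_n=\tau_nBz_n$ and $\delta_n\le c\tau_n$.

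Apply Lemma 3.1 with $q=q_n$, and use $\langle Bz_n,q_n-z_n\rangle\le\langle Bq_n,q_n-z_n\rangle$. Expanding $\nu_{n+1}$ gives
$$\begin{aligned}
\nu_{n+1}\le{}&\nu_n-\tfrac a2r_n^2+2\langle q_{n+1}-q_n+\tau_nBq_n,\ q_n-x_n\rangle\\
&+c\big(\tau_nr_n+\tau_n^2+\Delta(q_n)^2\big).
\end{aligned}$$
By Lemma 4.3,
$$q_{n+1}-q_n+\tau_nBq_n=\int_{t_n}^{t_{n+1}}(\xi+b)+O(\tau_n^2).$$

Let $t\in[t_n,t_{n+1}]$. Since $b(t)\perp q(t)$, we have $|\langle b(t),q_n\rangle|\le c\tau_n$. By G2 and Lemma 4.3(iii),
$$|\langle b(t),x_n\rangle|\le c\,\Theta_nr_n,\qquad\text{where }\ \Theta_n^2=\sum_{l:\,T_{l+1}\le t_{n+1}}d_l^{-2}.$$
Young's inequality absorbs the terms containing $r_n$ into $-\frac a2r_n^2$. This leaves
$$\nu_{n+1}\le\nu_n+2\int_{t_n}^{t_{n+1}}\|\xi\|+c\big(\tau_n^2+\tau_n^2\Theta_n^2+\Delta(q_n)^2\big).$$

By G4, $\sum\tau_n^2\Theta_n^2\le2^{1-k_0}$. By G1 and G3, $\sum\Delta(q_n)^2\le c2^{-k_0}$. Induction therefore gives
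$$\nu_n\le c\Big(2^{-k_0}+\lambda^2\rho^{-2}\sum_i\beta_i^2\Big)\le\frac{X_1(0)^2}{9}<1\qquad\text{for all }n,$$
provided that $k_0$ is large and $\lambda$ is small. Since $\tau_n\to0$ and $t_n\to\infty$, Lemma 4.3(iv) yields
$$\liminf\,\langle x_n,e_1\rangle\le\tfrac13X_1(0)<\tfrac23X_1(0)\le\limsup\,\langle x_n,e_1\rangle.\qquad∎$$

We can now prove the main results.

**Theorem 4.5.** *Let $\dim H_1=\infty$, let $A\ne0$, and fix any parameters satisfying C1–C3. There are a closed convex cone $C$, a closed half-space $Q$, a Lipschitz, strictly monotone operator $B:H_1\to H_1$ and a point $x_0\in C$ with the following property. The problem with $f=f_B$ and $F=0$ is admissible and has $\Omega=\{0\}$, but the sequence of Algorithm 1 does not converge weakly.*

*Proof.* Take $k_0$ and $\lambda$ from Lemma 4.4. Choose a unit vector $u^\circ$ with $A^*u^\circ\ne0$, and put $x^\circ=A^*u^\circ/\|A^*u^\circ\|$. Carry out the construction with $E$ and all gates orthogonal to $x^\circ$.

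At stage $k$, after choices 1 and 2, take $\kappa_k$ small enough for G3. Put $d_k=\kappa_k\|A^*u^\circ\|$. Then take $L_k$ large enough for G4. Define
$$C=\{x:\langle x,x^\circ\rangle\ge\kappa_k\|P_{G_k}x\|\ \ \forall k\ge k_0\},\qquad Q=\{u:\langle u,u^\circ\rangle\le0\}.$$

For $x\in C$ we have $d(Ax,Q)=\|A^*u^\circ\|\langle x,x^\circ\rangle$, which gives G2. Clearly $E\subset K$. For $q\in E\oplus G_k$ we have $Aq\in Q$ and $q+\kappa_k\|q\|x^\circ\in C$, which gives G1. Lemma 4.4 applies, and the required operator is $\lambda(B_0-R)$. ∎

**Theorem 4.6.** *Let $C=H_1$, $Q=\{0\}$ and $F=0$. Fix $A\neq0$ and any parameters satisfying C1–C3. The following are equivalent.*

(i) *Algorithm 1 converges weakly to a solution for every admissible problem with these data and every starting point.*

(ii) *It does so for every starting point and every $f=f_B$, where $B$ is Lipschitz and strictly monotone and $B0=0$.*

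(iii) *$A$ has closed range or finite-dimensional kernel.*

*Proof.* Here $K=\ker A$. If the kernel is finite-dimensional, Theorem 3.3(a) applies. If the range is closed, then (R) holds, and (S) holds because $w_n=0$. Thus (iii) implies (i). Clearly (i) implies (ii).

Suppose that (iii) fails. Take $k_0$ and $\lambda$ from Lemma 4.4, and embed $E$ in $\ker A$. Since the range is not closed, $0$ is an accumulation point of the spectrum of $|A|=(A^*A)^{1/2}$.

At stage $k$, after choices 1 and 2, take $\kappa_k$ small enough for G3 and smaller than all earlier $d_l$. For small $d_k>0$, the spectral subspace of $|A|$ for $[d_k,\kappa_k]$ has dimension at least $\dim G_k$. Embed $G_k$ in it, and take $L_k$ large enough for G4.

The gates are orthogonal to one another and to $E$. The upper spectral bound gives G1, and the lower one gives G2. By Lemma 4.4, statement (ii) fails. ∎

It remains to test condition (S). Call a run of Algorithm 1 *unclipped* if $\|g_n\|,\|w_n\|\le\rho_n$ for all $n$. For such a run, $\alpha_n=\gamma_n=\beta_n/\rho_n$.

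**Theorem 4.7.** *Let $H_1=H_2=C=Q$ be infinite-dimensional and let $A=I$. Fix parameters satisfying C1–C3, with $\{\mu_n\}$ monotone and $\mu=\lim\mu_n$. Every unclipped run on every admissible problem converges weakly if and only if*
$$\sum_n\frac{\beta_n}{\rho_n}\,|\mu_n-\mu|<\infty.\tag{10}$$
*If (10) fails, divergence occurs with both bifunctions given by Lipschitz, strictly monotone operators.*

*Proof.* Condition (R) is trivial here, and (10) gives (S) for unclipped runs. Theorem 3.3(b) proves sufficiency.

Suppose that (10) fails. Put
$$h_n=\lambda(1+\mu_n)\frac{\beta_n}{\rho_n},\qquad t_n=\sum_{i<n}h_i,\qquad m_n=\frac{|\mu_n-\mu|}{1+\mu_n},$$
and let $m(t)=m_n$ on $[t_n,t_{n+1})$. Then $m(t)\to0$ and $\int m=\infty$. Carry out the construction with this $m$, taking $L_k$ so large that
$$\sup_{t\ge T_{k+1}}m(t)\cdot\sum_{l\le k}(1+|I_l|)\le2^{-k}.$$
By Lemma 4.3, $\int\|\xi+b\|\le c2^{-k_0}$.

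Let $\varsigma\in\{-1,1\}$ be the constant sign of $\mu_n-\mu$, and set
$$B_1=B_0+\varsigma\mu R,\qquad B_2=B_0-\varsigma R.$$
Both operators are Lipschitz and strictly monotone, and both vanish at $0$. They satisfy
$$B_1+\mu_nB_2=(1+\mu_n)(B_0-m_nR).$$
Take $f=f_{\lambda B_1}$, $F=f_{\lambda B_2}$ and $x_0=q(0)$, and write $q_n=q(t_n)$. If $\lambda$ is small and $\|x_n-q_n\|\le1$, then step $n$ is unclipped, and
$$\begin{aligned}
x_{n+1}&=x_n-h_n(B_0-m_nR)x_n+O(h_n^2),\\
q_{n+1}&=q_n-h_n(B_0-m_nR)q_n+\int_{t_n}^{t_{n+1}}(\xi+b)+O(h_n^2).
\end{aligned}$$
By monotonicity, $I-h_n(B_0-m_nR)$ is $(1+ch_n^2)$-Lipschitz. Induction gives
$$\|x_n-q_n\|\le c\Big(2^{-k_0}+\sum_ih_i^2\Big)\le\tfrac13X_1(0)$$
for large $k_0$ and small $\lambda$. By Lemma 4.3(iv), $\langle x_n,e_1\rangle$ does not converge. ∎

## 5. Further remarks

**Remark 1.** The examples do not contradict [14, Theorem 3.4]. For the operators constructed above, $X^k(0)\rightharpoonup P_+X(0)\ne0$, while $\langle BX^k(0),X^k(0)\rangle\to0$ by Lemma 4.2(ii). Since $\langle Bx,x\rangle>0$ for $x\neq0$, the function $f_B(\cdot,0)$ is not weakly upper semicontinuous.

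**Remark 2.** The divergence in Theorems 4.5 and 4.6 is caused by the splitting. Replace $C$ by $K$ and $Q$ by $H_2$, so that the method projects exactly onto $K$. The solution is unchanged, and Theorem 3.3(b) gives weak convergence.

**Remark 3.** With constant $\mu_n=\mu$, the divergent iteration in Theorem 4.6 is
$$x_{n+1}=Tx_n-\tau_nB(Tx_n),\qquad T=I-\mu A^*A.$$
This is the hybrid steepest descent method [20]. It can therefore fail to converge weakly when $T$ is linear and firmly nonexpansive, and $B$ is Lipschitz, strictly monotone and vanishes at a fixed point of $T$.

**Remark 4.** The comparisons in [14] use $\rho_n=1$ and $\beta_n=(n+1)^{-0.7}$. With these parameters and $\mu_n=1-\frac12(n+1)^{-p}$, where $p>0$, condition (10) holds exactly when $p>0.3$. So the familiar condition $\sum|\mu_{n+1}-\mu_n|<\infty$ does not ensure convergence.

**Remark 5.** Both obstructions disappear if all terms share one step size. Start from $(x_0,u_0)\in C\times Q$. Take $\epsilon_n$-diagonal subgradients $g_n$ at $x_n$ and $w_n$ at $u_n$, and set
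$$d_n=\big(g_n+A^*(Ax_n-u_n),\ w_n-(Ax_n-u_n)\big),$$
$$(x_{n+1},u_{n+1})=P_{C\times Q}\Big((x_n,u_n)-\frac{\beta_n\,d_n}{\max\{\rho_n,\|d_n\|\}}\Big).$$
This is Algorithm 1 on $H_1\times H_2$, with identity coupling and a trivial second problem, for the monotone bifunction
$$\tilde f\big((x,u),(y,v)\big)=f(x,y)+F(u,v)+\langle Ax-u,\ A(y-x)-(v-u)\rangle.$$
For $x^*\in\Omega$, the value
$$\tilde f\big((x,u),(x^*,Ax^*)\big)=f(x,x^*)+F(u,Ax^*)-\|Ax-u\|^2$$
is a sum of three nonpositive terms. It follows that $\tilde f$ has solution set $\{(x,Ax):x\in\Omega\}$ and satisfies B4. By Theorem 3.3(b), $x_n$ converges weakly to a solution for every admissible problem. This iteration does not use $\|A\|$, as requested in [14, Remark 7].

## 6. Common fixed point problems

The extension in [14, Section 5] combines several problems with weights that vary in time. We consider the discrete counterpart, in which finitely many maps are applied in a prescribed order.

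A map $T$ is *strictly nonexpansive* if $\|Tx-Ty\|<\|x-y\|$ for $x\ne y$. Examples are the time-one maps of Lipschitz, strictly monotone flows. For linear maps of this kind, every order gives weak convergence, by the theorem of Amemiya and Ando [1]. For nonlinear maps, only the eventually periodic orders retain this property.

**Theorem 6.1.** *Let $H$ be an infinite-dimensional Hilbert space, and let $\sigma:\{0,1,2,\dots\}\to\{1,\dots,N\}$. The following are equivalent.*

(i) *$\sigma$ is eventually periodic.*

(ii) *For all strictly nonexpansive maps $T_1,\dots,T_N:H\to H$ with a common fixed point, every sequence $x_{n+1}=T_{\sigma(n)}x_n$ converges weakly.*

*Proof.* Assume (i). Each residue class of iterates modulo the period is eventually an orbit of one strictly nonexpansive map. By Lemma 2.2, its only weak cluster point is the common fixed point. This proves (ii).

Assume that (i) fails. The tails of $\sigma$ are then pairwise distinct, so they accumulate at some sequence $\eta$ in the product topology. Choose $n_k$ such that the tail $\sigma(n_k+\cdot)$ first differs from $\eta$ at the index $m_k$, where
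$$1\le m_1<m_2<\cdots,\qquad n_{k+1}>n_k+m_k.$$

Fix $0=\theta_0<\theta_1<\dots<\pi/2$. Take mutually orthogonal blocks $E_j\cong\mathbb R\times\ell^2$, $j\ge0$, whose sum has infinite codimension in $H$. Put
$$q_{n_k+j}=(\sin\theta_j,\ \cos\theta_j\,e_k)\in E_j\qquad(0\le j\le m_k).$$
For each remaining $n$, let $q_n$ be a unit vector spanning a new block, orthogonal to all the others.

Write $\vartheta=\theta_{j+1}-\theta_j$ and $h=\|\zeta\|$. Define $\Phi_j^0:E_j\to E_{j+1}$ by
$$\Phi_j^0(s,\zeta)=\big(s_+\cos\vartheta+h\sin\vartheta,\ (h\cos\vartheta-s_+\sin\vartheta)_+\,\zeta/h\big),$$
with second component $0$ when $\zeta=0$. The induced map of $(s,h)$ is nonexpansive and does not increase $h$. Hence $\Phi_j^0$ is nonexpansive, because
$$\|\zeta-\zeta'\|^2=(h-h')^2+hh'\,\|\zeta/h-\zeta'/h'\|^2.$$
For fixed $s\ne s'$ and all sufficiently small $\|\zeta\|$, one of the two positive parts strictly reduces the distance between $(s,\zeta)$ and $(s',\zeta)$.

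Let $\pi_i$ set the first $i-1$ coordinates of $\zeta$ to zero. Put
$$\Phi_j=\sum_{i\ge1}\lambda_i\,\Phi_j^0\pi_i,\qquad\lambda_i>0,\quad\sum_i\lambda_i=1.$$
If two points have different $\zeta$, some $\pi_i$ strictly reduces their distance. If they have the same $\zeta$, the preceding observation applies for large $i$. Thus $\Phi_j$ is strictly nonexpansive. Also, for $j<m_k$,
$$\|\Phi_jq_{n_k+j}-q_{n_k+j+1}\|\le2\sum_{i>k}\lambda_i.$$

For $1\le\nu\le N$, define $T_\nu$ as the sum of the following maps of the block components, where $0<\varepsilon_n<1$.

- On $E_j$ with $\eta(j)=\nu$, use $\Phi_j$.
- Suppose that $\sigma(n)=\nu$, and that either $n=n_k+m_k$ or $q_n$ spans its own block. On the block containing $q_n$, use $x\mapsto(1-\varepsilon_n)\langle x,q_n\rangle q_{n+1}$.
- On all other blocks, and on the orthogonal complement of the blocks, use zero.

These rules do not conflict, since $\sigma(n_k+m_k)\ne\eta(m_k)$ and the $m_k$ are distinct. The ranges of the block maps are mutually orthogonal, since $\theta_0=0$. Each $T_\nu$ is therefore strictly nonexpansive and fixes $0$.

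Choose the $\lambda_i$ and $\varepsilon_n$ so that
$$\sum_n\varepsilon_n+2\sum_km_k\sum_{i>k}\lambda_i\le\tfrac13\sin\theta_1.$$
Starting from $x_0=q_0$, nonexpansiveness gives $\|x_n-q_n\|\le\frac13\sin\theta_1$ for all $n$. The first coordinate of the $E_1$-component of $q_n$ equals $0$ at $n=n_k$ and $\sin\theta_1$ at $n=n_k+1$. Hence $\{x_n\}$ does not converge weakly. ∎

## 7. Conclusions

In infinite dimension, paramonotonicity does not ensure weak convergence of the projection method for problem (SEP), whatever nonzero coupling operator and admissible parameters are used. For admissible monotone problems, convergence is restored by bounded compactness of $C\cap A^{-1}Q$, or by linear regularity together with synchronized step sizes. These conditions give exact criteria for the constraint $Ax=0$, and for unclipped runs on unconstrained problems with $A=I$ and monotone relaxation parameters. We have not obtained an exact criterion for general sets $C$ and $Q$, and our sufficient conditions do not cover merely pseudomonotone bifunctions.
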